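# ON CORRECTING A DENSITY ESTIMATOR FOR ALL WEIGHTS OF BOUNDED VARIATION AT ONCE

Claude

*Autonomous unpublished manuscript*

Projection turns a density estimator into a bona fide density without increasing its weighted IMSE, but the guarantee covers only the weight used in the projection. In this paper we construct one correction which serves all weights of bounded variation on the real line. It applies to any bounded, square integrable estimator whose positive part has mass at least one, and it uses the sample from which that estimator was computed. For every density and every $n\ge2$, the IMSE with weight $h$ increases by at most $CV(h)(EB^2)^{1/2}/n$. Here $V(h)$ measures the variation of $h$, $B$ is the height of the estimator and $C$ is an absolute constant. In the worst case this bound is exact up to the constant.

*AMS subject classification.* Primary 62G07.
*Key words and phrases.* Bona fide density, weighted IMSE, higher order kernels, local risk, multiplicative weights.

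## 1. Introduction

Density estimators with small bias usually take negative values, and are corrected before use so as to be bona fide, that is, nonnegative with integral one. The corrected curve may then be studied near a mode, in a tail, or on some other interval. Each use corresponds to a different weight in the integrated mean square error (IMSE). We begin by recalling what the available methods guarantee.

(1) Taking the positive part and rescaling does not increase the total $L_1$ error of an estimator with integral one [Devroye and Györfi (1985), pages 269–270]. Hall and Murison (1993) studied the effect of corrections of this kind on the asymptotic integrated square error of kernel estimators.

(2) Gajek (1986) considered a weight $h$ with $\int dt/h(t)<\infty$ and an estimator $\hat f$ with mass at least one. He showed that $\max(0,\hat f-\alpha/h)$, with $\alpha$ chosen to give mass one, is the projection of $\hat f$ onto the densities. It therefore does not increase the $h$-weighted IMSE. He also showed that it is best among corrections which depend on the sample only through $\hat f$. Each weight, however, calls for its own correction.

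(3) Glad, Hjort and Ushakov (2003) treated the constant weight on the whole line, including nonintegrable estimators. Projections onto the densities in a spline space were studied by del Aguila Pla and Unser (2022). Again the criterion is a single one, fixed in advance.

(4) Uniform results exist for particular bona fide estimators under global smoothness assumptions; see Giné and Sang (2010) and Cattaneo, Chandak, Jansson and Ma (2022). The latter authors find that normalization changes the Gaussian approximation to their estimator.

The corrections in (1) and (2) act globally. An error at a jump of the density is paid for also where the density is smooth, and the rate of convergence there can be lost (Remark 3). It is natural to ask whether *one* correction can be harmless for *all* weights.

We answer this question for weights of bounded variation. A correction which sees only $\hat f$ cannot do it, even asymptotically. A correction which consults the sample again can, up to a remainder of order $1/n$ for estimators of bounded height, and this order cannot be reduced. No assumption is made on the density, and $\hat f$ may depend on the sample in any way. As a consequence, a bounded, compactly supported kernel of any order yields a bona fide estimator which is asymptotically at least as good as the kernel estimator on every interval of positive probability.

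The nearest results outside density estimation concern multi-group learning, where a predictor must compete with a benchmark class on many overlapping sets [Rothblum and Yona (1021), Tosh and Hsu (2022)]. Under a Bernstein condition, Sun, Chzhen, Ganassali and Stoltz (2026) obtain an excess risk of order $(\log N+\log\log n)/n$ for $N$ pairs of a benchmark and a set. There the benchmarks are fixed before the sample is drawn, and the predictor obeys no integral constraint. Our bound covers all intervals and contains no logarithm.

The construction combines Gajek's correction with the multiplicative weights method of Freund and Schapire (1999). Testing a density estimate against the empirical measure on intervals is familiar from Davies and Kovac (2004), and the proof uses an adaptive partition of the type introduced by Birman and Solomjak (1967). The new ingredient is the variation of the *logarithm* of the truncation level. This quantity can be kept bounded on average (Lemma 2), and it controls the sampling error without logarithmic loss (Lemma 4).

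## 2. The main results

Let $X_1,\dots,X_n$, $n\ge2$, be a sample from a distribution $P$ on $\mathbb R$ with density $f$. An estimator $\hat f$ is a jointly measurable function of $t$ and the sample. For a Borel weight $h\ge0$ put

$$\|g\|_h^2=\int g^2h\,dt,\qquad R_h(\hat f,f)=E\|\hat f-f\|_h^2,$$

the value $+\infty$ being allowed. When $h$ is the indicator of an interval $I$ we write $\|\cdot\|_I$ and $R_I$. Let $\operatorname{TV}$ denote total variation, and for $h$ of bounded variation define

$$V(h)=\tfrac12\,[\,h(-\infty)+\operatorname{TV}(h)+h(+\infty)\,].$$

Thus $V(h)=\sup h$ for unimodal $h$, and $V(h)\le v$ for the indicator of a union of $v$ intervals.

Write $u_+=\max(0,u)$. We assume that almost surely

$$B=\operatorname{ess\,sup}\hat f_+<\infty,\qquad \int\hat f_+^{\,2}\,dt<\infty,\qquad 1\le\int\hat f_+\,dt\le\infty. \tag{1}$$

Cut the line at the first $n-1$ order statistics into the *cells*

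$$\Delta_1=(-\infty,X_{(1)}],\quad \Delta_2=(X_{(1)},X_{(2)}],\quad\dots,\quad \Delta_n=(X_{(n-1)},\infty).$$

Almost surely each cell contains exactly one observation. A *block* is a nonempty set $J\subseteq\{1,\dots,n\}$ of consecutive integers. We identify $\tau\in(0,1]^n$ with the step function equal to $\tau_i$ on $\Delta_i$, and put

$$g_\tau=\big(\hat f-B\tau(2-\tau)\big)_+,\qquad G_i=\int_{\Delta_i}g_\tau\,dt. \tag{2}$$

With $\kappa=2800$, the *score* of $\tau$ on the block $J$ is

$$s_J(\tau)=\frac1\kappa\sum_{i\in J}\tau_i(1-nG_i)+\sum_{i:\ i,\,i+1\in J}|\log\tau_{i+1}-\log\tau_i|. \tag{3}$$

The first term is large when mass has been removed from places where the sample shows it to be needed. The second term charges for oscillation of the truncation level.

**W-ALGORITHM.**

1. *If $\int\hat f_+\,dt=1$, set $\tilde f=\hat f_+$ and stop. Otherwise let $\pi$ be the uniform distribution on the blocks and set $k=1$.*
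2. *Put $w_i=1/n+\sum_{J\ni i}\pi_J$ and $\tau^k_i=\min(1,\alpha/w_i)$, where $\alpha>0$ is such that $\int g_{\tau^k}\,dt=1$.*
3. *If $k^{-1}\sum_{l\le k}s_J(\tau^l)\le3$ for every block $J$, set $\tilde f=k^{-1}\sum_{l\le k}g_{\tau^l}$ and stop.*
4. *Multiply each $\pi_J$ by $\exp\{s_J(\tau^k)/(2n^2)\}$ and normalize $\pi$. Increase $k$ by one and return to Step 2.*

**REMARK 1.** Step 2 is well defined. Since $(u-a)_+\le u_+^2/(4a)$ for $a>0$, the mass of $g_{\tau^k}$ is finite and continuous in $\alpha>0$. It tends to $\int\hat f_+\,dt>1$ as $\alpha\downarrow0$, decreases strictly while it is positive, and vanishes for $\alpha\ge\max_iw_i$. Each $g_{\tau^k}$ has the form of Gajek's correction, with a step function as weight. The algorithm raises this weight on the blocks where the correction appears to do harm.

**THEOREM 1.** *Assume (1), and let $C=4\cdot10^4$.*

*(i) The W-Algorithm stops after at most $\lceil10n^2\log n\rceil$ rounds. Its output $\tilde f$ is a bona fide density with $\tilde f\le\hat f_+$.*

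*(ii) For every density $f$ and every interval $I$, bounded or not, there is a random variable $A_I\ge0$, not depending on $\hat f$, such that*

$$\|\tilde f-f\|_I^2+\tfrac12\|\tilde f-\hat f\|_I^2\le\|\hat f-f\|_I^2+\frac{BA_I}{n}\quad\text{a.s.} \tag{4}$$

*Moreover $EA_I^2\le C^2$ and $\Pr(A_I>C+330y)\le e^{-y}$ for $y\ge0$.*

*(iii) For every density $f$ and every weight $h\ge0$ of bounded variation,*

$$R_h(\tilde f,f)+\tfrac12E\|\tilde f-\hat f\|_h^2\le R_h(\hat f,f)+\frac{C\,V(h)\,(EB^2)^{1/2}}{n}. \tag{5}$$

Neither the remainder in (5) nor the second use of the sample can be dispensed with.

**THEOREM 2.** *Let $M>0$.*

*(i) For every integer $1\le v\le n$ there is a nonrandom estimator $\hat f$, with $|\hat f|\le M$ and $\int\hat f\,dt=1$, having the following property. For every bona fide estimator $\bar f$ there are a density $f\le M$ and an indicator $h$ of at most $v$ intervals such that*

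$$R_h(\bar f,f)\ge R_h(\hat f,f)+\frac{Mv}{40n}.$$

*(ii) There is a nonrandom $\hat f$, with $|\hat f|\le M$ and $\int\hat f\,dt=1$, having the following property. For every $n$ and every bona fide $\bar f$ which depends on the sample only through $\hat f$, there are a density $f\le M$ and an interval $I$ such that*

$$R_I(\bar f,f)\ge R_I(\hat f,f)+M/4.$$

Thus, for estimators satisfying (1) with $B\le M$, and weights with $0\le h\le1$ and $V(h)\le v\le n$, the least possible worst-case increase of the IMSE has exact order $Mv/n$. For kernel estimators the remainder is negligible even when $f$ is unbounded.

**COROLLARY.** *Let $K$ be bounded, vanish outside $[-1,1]$ and have integral one. Let $\hat f(t)=(nb_n)^{-1}\sum_jK((t-X_j)/b_n)$ with nonrandom $b_n\to0$. Then for every density $f$ and every weight $h\ge0$ of bounded variation with $\int hf\,dt>0$,*

$$R_h(\tilde f,f)\le(1+o(1))\,R_h(\hat f,f).$$

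**REMARK 2.** By (5), the mean square error averaged over an interval $I$ increases by at most $C(EB^2)^{1/2}/(n|I|)$. When $EB^2$ is bounded, this is $O(1/(nb_n))$ even for intervals as short as one bandwidth. Here the absence of a logarithm matters. The constant $C$ is large and has not been optimized, and we make no claim about small sample performance.

**REMARK 3.** The Corollary fails for the classical corrections. Let $f$ be uniform on $[0,1]$, let $K$ be in addition symmetric with $\int y^2K(y)\,dy=0$, and take $b_n=n^{-1/9}$ and $I=[1/4,3/4]$. Then $R_I(\hat f,f)$ and $R_I(\tilde f,f)$ are $O(n^{-8/9})$. For the rescaled positive part, and for the projection with any fixed weight, the risk $R_I$ is at least of order $n^{-2/9}$. This is checked in Section 4.

**REMARK 4.** The $L_1$ property of the Devroye–Györfi correction is retained. If $\hat f$ is integrable with integral one, then $\tilde f\le\hat f_+$ gives

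$$\int|\tilde f-f|=2\int(\tilde f-f)_+\le2\int(\hat f-f)_+=\int|\hat f-f|.$$

**REMARK 5.** If $\int\hat f_+\,dt<1$ and no support is prescribed, the problem is easy. Add the missing mass to $\hat f_+$ at height $\varepsilon$ over a long interval. The $h$-weighted loss then increases by at most $2\varepsilon\sup h$, and $\varepsilon>0$ is arbitrary. We do not treat a mass deficit on a prescribed bounded support.

**REMARK 6.** Two extensions need no new argument.

First, fix a weight $0<h_0<\infty$, possibly unbounded as in Gajek (1986). In (1) take $B=\operatorname{ess\,sup}h_0\hat f_+$ and require $\|\hat f_+\|_{h_0}<\infty$ in place of square integrability. In (2) divide the truncation level by $h_0$. Applying Lemma 1 with $B/h_0(t)$ in place of $B$, and multiplying by $h_0(t)$, we obtain (5) for all the weights $hh_0$, with the same remainder.

Second, interlacing binary digits maps $[0,1]^d$ onto $[0,1]$, preserves measure and takes dyadic cubes to intervals, all up to null sets. Hence, for estimation on $[0,1]^d$, one correction satisfies (4) for every dyadic cube. We do not know whether this holds for all rectangles.

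## 3. Proof of Theorem 1

We need four lemmas, of which only the last involves probability.

**LEMMA 1.** *Let $B>0$, $u\le B$, $v\ge0$, $0\le\tau\le1$ and $g=(u-B\tau(2-\tau))_+$. Then*

$$(g-v)^2+\tfrac12(u-g)^2\le(u-v)^2+4B\big[(\tau-\tfrac12\tau^2)v-\tau g\big].$$

PROOF. Put $a=B\tau(2-\tau)$ and $d=u-g$. The assertion is equivalent to

$$2d(v-g)-\tfrac12d^2\le2av-4B\tau g.$$

If $g=0$, it holds because $d\le a$. If $g>0$, then $d=a$ and it reduces to $2B\tau^2g\le a^2/2$. This follows from $g\le B-a=B(1-\tau)^2$ and $2(1-\tau)\le2-\tau$. □

With $\tau=0$, Lemma 1 gives (4) without remainder when the algorithm stops at Step 1. In Lemmas 2 and 3 we suppose that it does not.

**LEMMA 2.** *Let $\pi$ be any distribution on the blocks, and let $\tau$ be obtained from it by Step 2. Then*

$$\sum_J\pi_Js_J(\tau)\le2+1/\kappa,$$

*and $-n/\kappa\le s_J(\tau)\le2n+n/\kappa$ for every $J$.*

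PROOF. We always have $w_i\tau_i\le\alpha$. If $G_i>0$, then $\tau_i<1$, and so $w_i\tau_i=\alpha$. Since $\sum_iG_i=1$,

$$\sum_iw_i\tau_i(1-nG_i)\le n\alpha-n\alpha=0.$$

Consequently

$$\sum_J\pi_J\sum_{i\in J}\tau_i(1-nG_i)=\sum_i\Big(w_i-\frac1n\Big)\tau_i(1-nG_i)\le\sum_i\tau_iG_i\le1.$$

For the second term of (3), note that

$$|\log\tau_{i+1}-\log\tau_i|\le|\log w_{i+1}-\log w_i|\le\frac{|w_{i+1}-w_i|}{\min(w_i,w_{i+1})}. \tag{6}$$

The blocks containing both $i$ and $i+1$ have total probability at most $\min(w_i,w_{i+1})$. Hence the $\pi$-average of the second term is at most $\sum_i|w_{i+1}-w_i|$. This sum is at most 2, because a block has two ends. The first assertion follows.

Finally, $|\sum_{i\in J}\tau_i(1-nG_i)|\le n$. By (6) and $w_i\ge1/n$, the second term of (3) lies in $[0,2n]$. □

**LEMMA 3.** *The test in Step 3 is passed at the latest when $k=\lceil10n^2\log n\rceil$.*

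PROOF. We use the standard potential argument for multiplicative weights. Let $\eta=1/(2n^2)$ and

$$Z_k=\sum_J\exp\Big\{\eta\sum_{l\le k}s_J(\tau^l)\Big\},$$

so that $Z_0\le n^2$. The ratio $Z_k/Z_{k-1}$ is the mean of $\exp\{\eta s_J(\tau^k)\}$ under the distribution $\pi$ used in round $k$. By Hoeffding (1963), a random variable $S$ with values in an interval of length $r$ satisfies $\log Ee^{\eta S}\le\eta ES+\eta^2r^2/8$. Lemma 2 allows us to take $r=3n$, and gives

$$\log(Z_k/Z_{k-1})\le\eta\,(2+1/\kappa+9/16).$$

Therefore, for every $J$,

$$\frac1k\sum_{l\le k}s_J(\tau^l)\le\frac{\log Z_k}{\eta k}\le2+\frac1\kappa+\frac9{16}+\frac{4n^2\log n}{k}.$$

The right side is less than 3 when $k\ge10n^2\log n$. □

Every $g_{\tau^l}$ is a density bounded by $\hat f_+$, so (i) is proved.

The next lemma holds for all step functions at once. This is what permits $\hat f$, and hence $\tau$, to depend on the sample. A step function has finitely many steps, and $\operatorname{TV}_Q$ denotes the variation of its restriction to $Q$.

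**LEMMA 4.** *For every density $f$ and every interval $I$ there is a random variable $Y$ with $Ee^Y\le1$ such that, simultaneously for all step functions $\tau:I\to(0,1]$,*

$$n\int_I(\tau-\tfrac12\tau^2)\,dP-\sum_{X_j\in I}\tau(X_j)\le\kappa\operatorname{TV}_I(\log\tau)+80Y+400.$$

PROOF. Put $\mu=nP$, and let $N$ be the counting measure of the sample. If $\mu(I)=0$, take $Y=0$. Otherwise bisect $I$ into two intervals of equal $\mu$-measure, bisect these, and so on. This defines a nonrandom binary tree of intervals. Call a partition of $I$ *dyadic* if it results from finitely many of these bisections. For a node $Q$ define

$$z(Q)=\mu(Q)^{-1/2}\sup\{\mu(H)-N(H):H\subseteq Q\text{ an interval, possibly empty}\},$$

and let

$$Y=\sup_{\mathcal P}\sum_{Q\in\mathcal P}(z(Q)-5), \tag{7}$$

the supremum being over all dyadic partitions.

*(a) The bound $Ee^Y\le1$.* Suppose first that $N$ is a Poisson process with intensity $\mu$, and fix a node $Q$ with $\mu(Q)=\ell$. If $\ell<4$, then $z(Q)\le\sqrt\ell<2$. If $\ell\ge4$, consider the martingale $U(t)=(\mu-N)(Q\cap(-\infty,t])$. We have

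$$\sqrt\ell\,z(Q)\le\sup U+\sup(-U).$$

Put $\theta=2/\sqrt\ell\le1$. Doob's $L_2$ inequality, applied to the submartingales $e^{\pm\theta U/2}$, gives

$$E\sup e^{\pm\theta U}\le4\exp\{\ell(e^{\mp\theta}-1\pm\theta)\}.$$

By the Schwarz inequality,

$$Ee^{z(Q)}\le4\exp\{\ell(\cosh\theta-1)\}\le4\exp\{4(\cosh1-1)\}<e^5/4.$$

So $Ee^{z(Q)-5}\le1/4$ in both cases. The variables $z(Q)$ belonging to one partition are independent. The number of dyadic partitions into $m$ intervals is the Catalan number $m^{-1}\binom{2m-2}{m-1}$. Hence, in the Poisson case,

$$Ee^Y\le\sum_{m\ge1}\frac1m\binom{2m-2}{m-1}4^{-m}=\frac12.$$

Now realize the Poisson process as the first $\nu$ terms of an infinite sample, where $\nu$ is an independent Poisson variable with mean $n$. Adding points cannot increase $Y$. So on $\{\nu\le n\}$ the value of $Y$ for $X_1,\dots,X_n$ is at most its Poisson value. Since $\Pr(\nu\le n)\ge1/2$ [Teicher (1955)], we obtain $Ee^Y\le1$ for the original sample.

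*(b) A partition adapted to $\tau$.* Fix $\tau$ and put $D=80$. Starting from $I$, bisect a node $Q$ whenever

$$\min_Q\tau+\operatorname{TV}_Q(\tau)>D\mu(Q)^{-1/2}. \tag{8}$$

The right side tends to infinity with the depth, so the process ends in a dyadic partition $\mathcal P$. We claim that

$$|\mathcal P|\le1+\frac8{D^2}\int_I\tau^2\,d\mu+7\operatorname{TV}_I(\log\tau). \tag{9}$$

The number of bisected nodes is $|\mathcal P|-1$. Nodes of depth $j$ are disjoint and have measure $\ell_j=2^{-j}\mu(I)$. Put $c_j=D\ell_j^{-1/2}$. We count separately the bisected nodes with $\min_Q\tau>c_j/2$ and those with $\min_Q\tau\le c_j/2$.

On a node of the first kind, $1/\ell_j<4\tau^2/D^2$ at every point. The number of these nodes is therefore at most

$$\int_I\ \sum_{j:\ 1/\ell_j<4\tau^2/D^2}\frac1{\ell_j}\,d\mu\le\frac8{D^2}\int_I\tau^2\,d\mu.$$

A node of the second kind satisfies $\operatorname{TV}_Q(\min(\tau,c_j))\ge c_j/2$. This follows from (8) if $\tau\le c_j$ on $Q$. Otherwise $\min(\tau,c_j)$ takes on $Q$ both the value $c_j$ and a value not exceeding $c_j/2$. Let $q(s)$ be the number of jumps of $\tau$ across the level $s$. Then

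$$\operatorname{TV}_I(\min(\tau,c))=\int_0^cq(s)\,ds,\qquad\operatorname{TV}_I(\log\tau)=\int_0^\infty q(s)\,\frac{ds}s.$$

Hence the number of nodes of the second kind is at most

$$\sum_j\frac2{c_j}\int_0^{c_j}q(s)\,ds=\int_0^\infty q(s)\sum_{j:\ c_j>s}\frac2{c_j}\,ds\le\frac2{1-2^{-1/2}}\operatorname{TV}_I(\log\tau).$$

The last constant is less than 7, which proves (9).

*(c) Summation over the partition.* Let $Q\in\mathcal P$. For $s<\min_Q\tau$ the set $Q\cap\{\tau>s\}$ is one interval. For $s\ge\min_Q\tau$ the number of its components is at most the number of jumps of $\tau$ across $s$ within $Q$. Since (8) fails for $Q$,

$$\int_Q\tau\,d(\mu-N)=\int_0^\infty(\mu-N)(Q\cap\{\tau>s\})\,ds\le z(Q)\,\mu(Q)^{1/2}\Big[\min_Q\tau+\operatorname{TV}_Q(\tau)\Big]\le Dz(Q).$$

Summing over $Q$ and using (7) and (9), we get

$$\int_I\tau\,d(\mu-N)\le D\,(Y+5|\mathcal P|)\le80Y+400+\tfrac12\int_I\tau^2\,d\mu+2800\operatorname{TV}_I(\log\tau).\qquad\square$$

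We turn to (ii). Let $J$ be the set of indices of the cells contained in $I$, and let $S$ be the union of these cells. Then $J$ is a block or is empty. The set $I\setminus S$ consists of an initial and a terminal segment of $I$, possibly empty, each lying within one cell. Put $L=nP(I\setminus S)$.

Suppose that $J$ is a block, and let $\tau\in(0,1]^n$. Extend the restriction of $\tau$ to $S$ over all of $I$ by continuing its first and last steps. The extension has no new jumps, satisfies $\tau-\tau^2/2\ge0$, and meets at most two more observations. Lemma 4 therefore yields

$$n\int_S(\tau-\tfrac12\tau^2)\,dP\le\sum_{i\in J}\tau_i+\kappa\operatorname{TV}_S(\log\tau)+80Y+402.$$

Subtract $n\int_S\tau g_\tau\,dt=n\sum_{i\in J}\tau_iG_i$ from both sides. On $I\setminus S$ use $\tau-\tau^2/2\le1/2$ and $\tau g_\tau\ge0$. In view of (3), the result is

$$n\int_I\big[(\tau-\tfrac12\tau^2)f-\tau g_\tau\big]\,dt\le\kappa s_J(\tau)+80Y+402+\tfrac12L.$$

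By Lemma 1,

$$\|g_\tau-f\|_I^2+\tfrac12\|g_\tau-\hat f\|_I^2\le\|\hat f-f\|_I^2+\frac{4B}n\Big[\kappa s_J(\tau)+80Y+402+\tfrac12L\Big]. \tag{10}$$

If $J$ is empty, (10) holds with $L/2$ in place of the bracket.

Average (10) over $\tau^1,\dots,\tau^k$, where $k$ is the last round. The left side is convex in $g_\tau$, and the average score is at most 3 by Step 3. This gives (4) with

$$A_I=35208+320Y_++2L,$$

which does not depend on $\hat f$.

It remains to bound the tail of $A_I$. We have $\Pr(Y>y)\le e^{-y}$. If $L>4y$, then the initial or the terminal segment of $I$ of probability $2y/n$ contains at most one observation. For a fixed set $H$ of this probability,

$$\Pr(N(H)\le1)\le2E\,2^{-N(H)}=2(1-y/n)^n\le2e^{-y}.$$

Thus $\Pr(A_I>35208+328y)\le5e^{-y}$. Replacing $y$ by $y+\log5$, we find

$$\Pr(A_I>36000+330y)\le e^{-y},\qquad y\ge0.$$

In particular $(EA_I^2)^{1/2}\le36000+330\sqrt2<C$, and (ii) follows.

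For (iii), take expectations in (4) and apply the Schwarz inequality to $BA_I$. This proves (5) for indicators of intervals. Now let $h\ge0$ have bounded variation. By the coarea formula, for almost every $s>0$ the set $\{h>s\}$ is, up to a null set, a union of $m(s)$ disjoint intervals, where $\int_0^\infty m(s)\,ds\le V(h)$. Sum (5) over these intervals and integrate over $s$. Since $h=\int_0^\infty1_{\{h>s\}}\,ds$ and all terms are nonnegative, Tonelli's theorem gives (5) for $h$. □

## 4. Proofs of Theorem 2 and the Corollary

PROOF OF THEOREM 2. A change of scale which multiplies heights by $c$ also multiplies squared $L_2$ distances by $c$. We may therefore take $M=2$. For $0<\delta\le1$ let

$$\hat f=(1+\delta)1_{[0,1]}-\delta1_{(1,2]}.$$

Every bona fide $\bar f$ satisfies

$$\int_0^1(\hat f-\bar f)\,dt\ge\delta. \tag{11}$$

Divide $[0,1]$ into $2v$ equal intervals $H_{j,+},H_{j,-}$, $1\le j\le v$. For $\omega\in\{+,-\}^v$ let $h_\omega$ be the indicator of $\bigcup_jH_{j,\omega_j}$. Let $f_\omega$ be the density equal to $1+\delta$ on this union and to $1-\delta$ on the rest of $[0,1]$. Then $f_\omega=\hat f$ wherever $h_\omega=1$, so $R_{h_\omega}(\hat f,f_\omega)=0$.

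To prove (i), take $\delta^2=v/(8n)$ and, as in Assouad's method, give $\omega$ the uniform prior. Let $\rho(t)$ be the posterior probability that $h_\omega(t)=1$. The prior mean of $R_{h_\omega}(\bar f,f_\omega)$ is

$$r=E\int_0^1\rho\,(\bar f-\hat f)^2\,dt.$$

By (11) and the Schwarz inequality,

$$\delta^2\le r\cdot E\int_0^1\frac{dt}{\rho(t)}. \tag{12}$$

Let $\omega$ and $\omega'$ differ only in that $\omega_j=+$ and $\omega'_j=-$. The likelihood ratio $\Lambda=\prod_if_{\omega'}(X_i)/f_\omega(X_i)$ does not depend on their other coordinates. Hence $1/\rho=1+\Lambda$ on $H_{j,+}$. The mean of $\Lambda$ under $f_\omega$ is 1. Under $f_{\omega'}$ it is

$$\Big(\int_0^1\frac{f_{\omega'}^2}{f_\omega}\,dt\Big)^n=\Big(1+\frac{4\delta^2}{v(1-\delta^2)}\Big)^n\le e^{4/7}<2.$$

So $E[1/\rho(t)]\le5/2$ on $H_{j,+}$, and by symmetry on $H_{j,-}$. Now (12) gives $r\ge v/(20n)$, and some $\omega$ has at least this risk.

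To prove (ii), take $v=1$ and $\delta=1$. As $\hat f$ is nonrandom, so is $\bar f$. By (11), $\int_0^1(\bar f-\hat f)^2\,dt\ge1$. One half $I$ of $[0,1]$ contributes at least $1/2$ to this integral. For $f=2\cdot1_I$ we have $R_I(\hat f,f)=0$ and $R_I(\bar f,f)\ge1/2=M/4$. □

PROOF OF THE COROLLARY. The kernel estimator satisfies (1), and

$$b_nB\le\sup|K|\cdot\sup_t\,n^{-1}N([t-b_n,t+b_n]).$$

The last supremum is at most 1. It tends to zero almost surely, by the Glivenko–Cantelli theorem and the uniform continuity of the distribution function. Hence the remainder in (5) is $o(1/(nb_n))$.

On the other hand, $nb_n\operatorname{Var}\hat f(t)\to f(t)\int K^2$ at every Lebesgue point of $f$. By Fatou's lemma,

$$\liminf\,nb_nR_h(\hat f,f)\ge\int hf\,dt\int K^2\,dy>0,$$

and the assertion follows from (5). □

Finally we check Remark 3. For large $n$ the estimator $\hat f$ is unbiased on $I$, so $R_I(\hat f,f)=O(n^{-8/9})$. The Corollary gives the same bound for $\tilde f$.

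For $0\le y\le1$ we have $E\hat f(1+b_ny)=T(y)$, where $T(y)=\int_y^1K$. The function $T$ is continuous, $T(0)=1/2$ and $\int_0^1yT(y)\,dy=0$. Hence $T$ is negative on some interval. The excess mass

$$Z=\int\hat f_+\,dt-1=\int(-\hat f)_+\,dt$$

therefore satisfies $EZ\ge cb_n$ for some $c>0$. Also $Z\le\int|K|$.

Let $f^*=(\hat f-\alpha/h_0)_+$ have mass one, where $0<h_0<\infty$ is fixed and $1/h_0$ is locally integrable. This covers both Gajek's weights and the constant weight. Then $Z\le\alpha\int_{-1}^2dt/h_0$, so $\min(1,\alpha)\ge c'Z$ for some $c'>0$. On $I$,

$$|f^*-1|\ge\min(1,\alpha/h_0)-|\hat f-1|\ge c'Z\min(1,1/h_0)-|\hat f-1|.$$

Similarly, the rescaled positive part satisfies

$$\Big|\frac{\hat f_+}{1+Z}-1\Big|\ge\frac Z{1+Z}-|\hat f-1|.$$

In both cases Minkowski's inequality gives $R_I^{1/2}\ge c''n^{-1/9}-O(n^{-4/9})$ with $c''>0$, as claimed.
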